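# Reweighted Linearized Least Squares Attains the Best Rate of Rational Approximation for Multivalued Functions with Finitely Many Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential growth of the Christoffel function of the denominators of the orthonormal vector-valued rational functions that arise in linearized least-squares approximation. The approximated function has any number of components, is holomorphic near a continuum $E$ with connected complement, and has a multivalued continuation off a finite set. For degree $m$, we use subexponentially many sample points with spacing $o(1/m)$. Whatever poles are prescribed, the growth exponent is harmonic in a fixed neighborhood of $E$. Consequently, the Sanathanan–Koerner iteration, with the denominator normalized on $E$ as in RKFIT, is a contraction in the limit of large degree. From any starting poles, the error of iterate $j\ge2$ exceeds the best uniform error by at most a factor $\exp(m(C\theta^j+o(1)))$, outside disks of arbitrarily small total radius. The constants $C$ and $\theta<1$ depend only on $E$ and on the neighborhood where the function is holomorphic. We also find the exact rate of a single least-squares step when the poles have a continuous limit potential. This covers Levy's method and the least-squares problem of AAA with prescribed support points.

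## 1. Introduction

A standard way to fit a rational function $r=p/q$ of degree $m$ to samples of a function $f$ is to clear the denominator. One fixes a polynomial $Q$ and minimizes

$$\sum_{z\in Z}\frac{|p(z)-f(z)q(z)|^2}{|Q(z)|^2} \tag{1}$$

subject to a normalization of $q$. For example, $Q=1$ gives the method of Levy [1].

Van Barel and Bultheel [2] treated (1) as the squared norm of the vector $[p,q]^T$ and minimized it with orthonormal polynomial vectors. Vermeiren [3] extended this approach to vector-valued rational functions whose poles carry tangential directions. His framework contains the least-squares problems of the AAA algorithm [4] and of the lightning method [5], and he gives two algorithms for the orthonormal basis. This raises two questions: how much accuracy does the linearization cost, and how should the poles of the vector be chosen?

The usual practical answer is due to Sanathanan and Koerner [6]: replace $Q$ by the computed $q$ and repeat. With various bases and normalizations, this iteration underlies vector fitting [7] and RKFIT [8]. It recovers rational functions of the right degree in one step [8]. Regalia and Mboup [9] bounded the error at stationary points of a related iteration on the unit circle. However, vector fitting need not converge [10]. We know of no earlier theorem showing, for a general class of nonrational functions, that the iterates approach the best rate from an arbitrary start.

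For scalar functions with branch points, the best rate is known from the work of Stahl [11] and of Gonchar and Rakhmanov [12]; see also [13, 14]. The closest results on a single linearized step concern linear Padé approximants of orthogonal expansions on an interval [15, 16]. Those approximants satisfy prescribed linear conditions, which give orthogonality relations for their denominators. A minimizer of (1) is a singular vector, and these relations are not available for it.

In the present work, $f$ has $k-1$ components, approximated with a common denominator. Let $\rho_m$ be the best uniform error on $E$. Under assumptions (A1) and (A2) below, and with $q$ normalized by a measure on $E$, the Sanathanan–Koerner iterates satisfy

$$|f-r^{(j)}|\le \rho_m\,e^{m(C\theta^j+\varepsilon)},\qquad j\ge2,\quad m\ge m_0(\varepsilon),$$

on $E$ outside disks of total radius $\varepsilon$ (Theorem 5.4). The bound is uniform in $j$ and in the starting poles. A final linear fit with fixed poles gives a bound on all of $E$, at an arbitrarily small loss in the exponent. We do not claim that the iterates converge for fixed $m$.

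The main step is to show that the growth exponent of the denominators of the orthonormal functions is harmonic near $E$. For this we use harmonic maps into Euclidean buildings, as developed by Gromov and Schoen [17], Korevaar and Schoen [18], and Breiner, Dees and Mese [19]. The idea that such maps describe exponential asymptotics appears in work of Katzarkov, Noll, Pandit and Simpson on the WKB problem [20]. The contraction then follows from monotonicity and Harnack's inequality, in the spirit of Birkhoff [21].

Section 2 fixes the setting, and Section 3 solves an extremal problem. Section 4 derives the asymptotics of the orthonormal functions. Section 5 applies them to rational approximation, and Section 6 concludes.

## 2. Problem formulation

Let $E\subset\mathbb C$ be a compact connected set with more than one point, whose complement $\Omega$ in the Riemann sphere is connected. Let $g$ be the Green function of $\Omega$ with pole at infinity, extended by zero to $E$. Put $U_t=\{g<t\}$ and $\Gamma_t=\{g=t\}$. The conformal map of $\Omega$ onto the exterior of the unit disk takes $\Gamma_t$ to a circle, and $[h]_t$ denotes the mean of $h$ over this circle.

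Throughout, $k\ge2$, and we make two assumptions.

**(A1)** The function $f:U_R\to\mathbb C^{k-1}$ is holomorphic. There is a finite set $A\ni\infty$ such that $f$ continues meromorphically along every path in $\Sigma=\widehat{\mathbb C}\setminus A$, and this continuation is not single-valued.

**(A2)** The finite sets of nodes $Z_m\subset E$ satisfy $\log\#Z_m=o(m)$ and $\max_{z\in E}\operatorname{dist}(z,Z_m)=o(1/m)$.

For instance, (A1) holds for every nonrational algebraic function that is holomorphic in $U_R$.

**Definition 2.1.** Let $Q$ be a polynomial of degree at most $m+1$ without zeros in $Z_m$. The space $\mathcal R_m(Q)$ consists of the vectors

$$\phi=\frac1Q\begin{bmatrix}p\\ q\end{bmatrix},\qquad p\in\mathbb C[z]^{k-1},\quad q\in\mathbb C[z],\quad \deg p,\ \deg q\le m .$$

If $Q$ has $m+1$ simple zeros, all in $E$, then $\mathcal R_m^\circ(Q)$ is the subspace in which each pole $\zeta$ has the tangential direction $\mathbf d(\zeta)$, where $\mathbf d=[f^T,1]^T$. Equivalently, $p(\zeta)=f(\zeta)q(\zeta)$.

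**Definition 2.2.** With $W=[I,\,-f]$, we equip both spaces with the pseudo-inner product

$$\langle\phi_1,\phi_2\rangle=\sum_{z\in Z_m}\phi_2(z)^HW(z)^HW(z)\phi_1(z).$$

When it is definite, let $q_1,q_2,\dots$ be the polynomials $q$ of an orthonormal basis. The *Christoffel function of the denominators* is

$$\kappa_m(z)=\Big(\sum_i|q_i(z)|^2\Big)^{1/2}=\max\{|q(z)|:\|\phi\|=1\}.$$

Thus $\|\phi\|^2$ equals (1). We write $e=p-fq$ for the residual.

**Problem 2.3.** Given a nonzero finite positive measure $\nu$ on $E$, minimize $\|\phi\|$ over $\mathcal R_m(Q)$ or $\mathcal R^\circ_m(Q)$ subject to $\int|q|^2d\nu=1$. The approximant is $r=p/q$.

The following methods are instances. For $k>2$, the last row is the set-valued AAA problem [22].

| Method | Space | Polynomial $Q$ | Measure $\nu$ |
|---|---|---|---|
| Levy | $\mathcal R_m$ | $1$ | counting measure on $Z_m$, or a point mass in $E$ |
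| Sanathanan–Koerner step, as in RKFIT | $\mathcal R_m$ | previous denominator | mass $\lvert Q(z)\rvert^{-2}$ at each node |
| AAA step | $\mathcal R_m^\circ$ | vanishes at the support points | mass $\lvert Q'(\zeta)\rvert^{-2}$ at each support point |

**Definition 2.4.** A *potential* is a subharmonic function $\psi\not\equiv-\infty$ on $\mathbb C$ with $\psi\le\log(1+|z|)+O(1)$. It is *regular* if its restriction to $\partial E$ is finite and continuous. In that case, $\tilde\psi$ is the continuous function that equals $\psi$ on $\partial E$, is harmonic off $\partial E$, and is $\log|z|+O(1)$ at infinity.

The maximum principle gives $\psi\le\tilde\psi$. Hence $\tilde\psi$ is subharmonic, and $\tau=\Delta\tilde\psi/2\pi$ is a probability measure of finite energy on $\partial E$.

We write $Q_m\to\psi$ if $\frac1m\log|Q_m|\to\psi$ in $L^1_{\rm loc}(\mathbb C)$. Every potential is such a limit, as one sees by discretizing its Riesz measure. Conversely, every sequence $Q_m$ has a convergent subsequence after scaling.

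We count the constant $-\infty$ as subharmonic and use two standard facts [23, Theorem 4.1.9]. A sequence of subharmonic functions $u_m$ on a domain that is locally uniformly bounded above has a subsequence converging in $L^1_{\rm loc}$, or locally uniformly to $-\infty$. Its subharmonic limit $u$ satisfies *Hartogs' inequality*

$$\limsup_m\ \max_X(u_m-w)\le\max_X(u-w)$$

for compact $X$ and continuous $w$.

Since we need uncountably many limits at once, limits in the proofs are taken along an arbitrary free ultrafilter on the degrees. A limit relation that holds along every free ultrafilter holds in the ordinary sense.

## 3. An extremal problem for filtrations

Different linear combinations of $p$ and $q$ grow at different exponential rates. A filtration records all these rates at once.

For $z\in\Sigma$, let $K_z$ be the field of germs at $z$ that continue meromorphically along every path in $\Sigma$. The elements of $V_z=K_z^{1\times k}$ are called *forms*.

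A *filtration* is a function $\lambda:V_z\setminus\{0\}\to\mathbb R$, with $\lambda(0)=-\infty$, such that

$$\lambda(c\ell)=\lambda(\ell)\quad(c\ne0),\qquad \lambda(\ell+\ell')\le\max(\lambda(\ell),\lambda(\ell')).$$

A basis $\ell_1,\dots,\ell_k$ is *adapted* to $\lambda$ if $\lambda(\sum c_i\ell_i)=\max\{\lambda(\ell_i):c_i\ne0\}$. The numbers $\lambda(\ell_i)$ are the *weights*, and their sum is $\operatorname{tr}\lambda$.

Any two filtrations have a common adapted basis, and $d(\lambda,\mu)$ is the Euclidean distance between the two vectors of weights. With this metric, the filtrations form the product of $\mathbb R$ and the cone over the spherical building of $V_z$. This is a complete CAT(0) space and a Euclidean building. Its apartments are the sets of filtrations with a given adapted basis [24, 25].

A *section* $v$ assigns to each $z$ a filtration $v_z$ of $V_z$. On a disk, analytic continuation identifies the fields $K_z$, so a section is locally a map into one fixed building. We use the following results on such maps.

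**(F1)** [18] The energy density $|\nabla v|^2$ is a limit of averaged squared difference quotients, normalized to agree with the usual one for Euclidean targets. The energy is lower semicontinuous under $L^2$ convergence and convex along pointwise geodesics. The $L^2$ maps form a complete CAT(0) space. Local minimizers of the energy are locally Lipschitz.

**(F2)** [19, Theorem 1.1] Consider a local minimizer from a planar domain into a Euclidean building, not necessarily locally finite. Outside a closed set of Hausdorff dimension zero, every point has a neighborhood that is mapped into one apartment. For $k=2$ we need only the case of trees [26].

**Definition 3.1.** A section is *flat* if it is locally Lipschitz and, outside a closed set of zero length, it locally has a fixed adapted basis whose weights are harmonic functions. A disk with such a basis is a *chart*.

By (F1) and (F2), local minimizers are flat. Positive multiples of a flat section are flat. So is the dual section $v^\vee$ on column vectors, which gives the opposite weights to the dual of an adapted basis.

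**Lemma 3.2.** *Let $S$ be a closed subset of zero length of a disk $D$, and let $\Phi:D\to[-\infty,\infty)$ be subharmonic on $D\setminus S$. Suppose that for each $z_0\in D$ there is a subharmonic $\Phi_0\not\equiv-\infty$ on $D$ with*

$$\Phi_0-C|z-z_0|\le\Phi\le\Phi_0+C|z-z_0|,$$

*where $C$ is independent of $z_0$. Then $\Phi$ is subharmonic on $D$. In particular, this applies when $\Phi$ is Lipschitz.*

*Proof.* Let $\chi\ge0$ be a test function. Cover a neighborhood of $S\cap\operatorname{supp}\chi$ by finitely many nonoverlapping dyadic squares with sides $\varrho_i$ and $\sum\varrho_i<\varepsilon$. The construction of Harvey and Polking [27, Lemma 3.1] gives smooth $\chi_i\ge0$, supported in the squares enlarged by a factor $3/2$. They satisfy $|\nabla^l\chi_i|\le C_l\varrho_i^{-l}$ and $\sum\chi_i\le1$, with equality on the squares.

Let $\Phi_i$ be the comparison function at the center of square $i$. Subharmonicity of $\Phi$ off $S$, and of each $\Phi_i$, gives

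$$\int\Phi\,\Delta\chi\ \ge\ \sum_i\int(\Phi-\Phi_i)\,\Delta(\chi\chi_i)\ \ge\ -C'\sum_i\varrho_i .$$

Thus $\Delta\Phi\ge0$ as a distribution. The comparison also shows that $\Phi(z_0)$ is the limit of the means of $\Phi$ over small disks about $z_0$. Hence $\Phi$ equals its subharmonic representative. ∎

Over $U_R\setminus A$, let $L\subset V_z$ be the hyperplane spanned by the rows of $W$. Its forms measure the residual.

**Proposition 3.3.** *There is $t_0\in(0,R/4]$, depending only on $E$ and $R$, such that $U=U_{t_0}$ has the following property. For every regular potential $\psi$, there are a harmonic function $a$ on $U$ and a flat section $v\ge0$ on $\Omega\setminus A$, bounded near $A\setminus E$, such that $s=a-\tilde\psi$ has positive infimum on $U$ and*

$$v(\ell)=s\quad(\ell\notin L),\qquad v(\ell)\le\frac{g}{2t_0}\inf_Us\quad(\ell\in L) \tag{2}$$

*on $U\setminus(E\cup A)$.*

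*Proof.* *Step 1: two functions on the building.* Put

$$s(\lambda)=\min_{\ell\notin L}\lambda(\ell),\qquad b(\lambda)=\max_{\ell\in L}\lambda(\ell).$$

On each apartment, $b$ is a maximum of coordinates, so it is convex and 1-Lipschitz.

Let $\lambda_0$ equal $0$ on $L\setminus\{0\}$ and $1$ off $L$. A basis adapted to $\lambda$ and $\lambda_0$ consists of a basis of $L$ and one form of weight $s(\lambda)$. Let $\lambda^\sigma$ be obtained by raising this last weight by $\sigma\ge0$. Then $\sigma\mapsto\lambda^\sigma$ is the unit speed ray from $\lambda$ asymptotic to $\sigma\mapsto\sigma\lambda_0$. The Busemann function of the latter ray is $-s$, so $s$ is concave and 1-Lipschitz.

In a CAT(0) space, $d(\lambda^\sigma,\mu^\sigma)\le d(\lambda,\mu)$. Moreover, $d(\lambda^\sigma,\mu)^2-\sigma^2$ is convex in $\sigma$, and its slope at infinity is $2(s(\lambda)-s(\mu))$. These two facts give

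$$d(\lambda^\sigma,\mu^{\sigma'})^2-\big(s(\lambda^\sigma)-s(\mu^{\sigma'})\big)^2\le d(\lambda,\mu)^2-\big(s(\lambda)-s(\mu)\big)^2. \tag{3}$$

*Step 2: minimization.* For a section $v$ on $\Sigma$, write $\mathcal E(v)=\frac1{2\pi}\int|\nabla v|^2$. If this is finite, then $s=s(v)$ and $b=b(v)$ lie in $H^1_{\rm loc}(U_R)$, since finite sets are removable. We use their quasi-continuous representatives. We minimize

$$J(v)=\mathcal E(v)-2\int s(v)\,d\tau$$

over sections of finite energy with $v\ge0$ and with $b(v)=0$ quasi-everywhere on $E$. Both the class and the functional are convex.

By (A1), some loop continues $L$ to a hyperplane $L'\ne L$ over a disk $D\subset U_{R/2}\setminus A$. Let $b'=\max_{L'}v$. Since $L+L'=V_z$, all weights on $D$ lie between $0$ and $\max(b,b')$.

The function $b$ vanishes on a set of positive capacity, continues to $b'$ along the loop, and has gradient at most $|\nabla v|$ on the way. The scalar Poincaré inequality along a chain of disks therefore gives $\|\operatorname{tr}v\|_{L^2(D)}\le C\sqrt{\mathcal E(v)}$. The Poincaré inequality on the sphere extends this bound to $L^2(\widehat{\mathbb C})$.

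As $0\le s\le\operatorname{tr}v$ and $\tau$ has finite energy, $J\ge\mathcal E-C\sqrt{\mathcal E}$. The sublevel sets of $J$ are thus bounded in $L^2$ and have bounded energy. They are closed, by (F1) and weak $H^1$ convergence of $s$ and $b$. In a complete CAT(0) space, nested nonempty bounded closed convex sets have a common point [28]. Hence a minimizer $v$ exists.

*Step 3: first variations.* The truncation $\lambda\mapsto\max(\lambda,0)$ is 1-Lipschitz, so $v$ is a local minimizer of the energy on $\Omega\setminus A$. It is therefore flat there. By Lemma 3.2, $\operatorname{tr}v$ is harmonic and $b$ is subharmonic off $E\cup A$.

Having finite Dirichlet integral, $\operatorname{tr}v$ extends harmonically to $\Omega$. Thus $v$ is bounded near $A\setminus E$, and $b$ is subharmonic on $U_R\setminus E$.

For a test function $\chi\ge0$ on $U_R\setminus A$, the section $v^\chi$ is admissible. By (3),

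$$|\nabla v^\chi|^2\le|\nabla v|^2-|\nabla s|^2+|\nabla(s+\chi)|^2. \tag{4}$$

Minimality gives $-\Delta s\ge2\pi\tau$ on $U_R\setminus A$, and then on $U_R$. So $s$ is superharmonic and positive.

*Step 4: a uniform gap.* Let $T=\operatorname{tr}v(\infty)>0$. Harnack's inequality gives $b\le\operatorname{tr}v\le C_RT$ on $\Gamma_{R/2}$. Since $b$ vanishes on $E$, the weak maximum principle gives $b\le C_1Tg$ on $U_{R/2}\setminus E$, with $C_1$ depending only on $R$.

We have $0\le\operatorname{tr}v-s\le(k-1)b$ and $[\operatorname{tr}v]_t=T$. Hence $[s]_t\to T$ as $t\to0$. The function $[s]_t$ is concave and nonnegative on $(0,R)$, so $[s]_{R/2}\ge T/2$.

On $U_{R/2}$, the function $s$ dominates its Poisson integral. Therefore $s\ge c_1T$ on $U_{R/4}$, with $c_1=c_1(E,R)>0$. Take $t_0=\min(R/4,\ c_1/(2C_1))$. Then $b\le\frac{g}{2t_0}\inf_Us$ on $U$. In particular $b<s$, so every form outside $L$ has weight $s$. This proves (2).

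*Step 5: harmonicity.* For two filtrations with $b<s$, the squared distance is the sum of the squared distance of their restrictions to $L$ and the squared difference of their values of $s$. By the gap in Step 4, the variation (4) is therefore available on $U$ for small $\chi$ of either sign. Thus $-\Delta s=2\pi\tau$ on $U$, and $a=s+\tilde\psi$ is harmonic. ∎

## 4. Asymptotics of the orthonormal functions

We now show that $\frac1m\log\kappa_m$ tends to $a$. Both inequalities come from one maximum principle, applied first to polynomial vectors and then to Cauchy transforms.

### 4.1. Three auxiliary results

Let $y_m$ be holomorphic $\mathbb C^k$-valued functions on a domain in $\Sigma$, with $\frac1m\log|y_m|$ locally uniformly bounded above. For a form $\ell$, put

$$u_\ell=\lim\tfrac1m\log|\ell y_m| .$$

A fixed nonzero meromorphic factor contributes $O(1/m)$ in $L^1_{\rm loc}$. Hence $u_\ell$ is subharmonic, $u_{c\ell}=u_\ell$ for $c\neq0$, and $u_{\ell+\ell'}\le\max(u_\ell,u_{\ell'})$. These relations hold almost everywhere, and therefore everywhere.

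**Lemma 4.1.** *If $v$ is flat, then $\Phi(z)=\sup_{\ell\ne0}\big(u_\ell(z)-v_z(\ell)\big)$ is subharmonic.*

*Proof.* If a basis is adapted to $\lambda$, the relations above give

$$\sup_{\ell\neq0}\big(u_\ell-\lambda(\ell)\big)=\max_i\big(u_{\ell_i}-\lambda(\ell_i)\big). \tag{5}$$

Hence $\Phi$ is subharmonic on every chart. Taking the constant filtration $\lambda=v_{z_0}$ in (5) gives a subharmonic function that differs from $\Phi(z)$ by at most $d(v_z,v_{z_0})\le C|z-z_0|$. Either all $u_\ell$ are identically $-\infty$, or Lemma 3.2 applies. ∎

**Lemma 4.2.** *Let $s$ be as in Proposition 3.3 and let $\eta>0$. Let $\Phi$ be subharmonic on $\Omega\setminus A$ and bounded above near $A\setminus E$. Suppose that on $U\setminus(E\cup A)$,*

$$\Phi=\max(\Phi',\,h-\eta s),\qquad \Phi'\le\Theta,$$

*where $h$ is subharmonic on $U$ and $\Theta$ is upper semicontinuous. If $\Theta\le c_0$ on a curve $\Gamma_t\subset U\setminus A$, with $c_0\in[-\infty,\infty)$, then $\Phi\le c_0$ outside $U_t$ and $h-\eta s\le c_0$ on $U$.*

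*Proof.* Let $c>c_0$ be real. The functions $\max(\Phi,c)$ and $\max(h-\eta s,c)$ agree near $\Gamma_t$. Use the first outside the curve and the second inside. The result extends to a subharmonic function on the sphere, so it is constant.

If this constant exceeded $c$, then $h-\eta s$ would be constant on $U_t$. This is impossible, since its Laplacian is at least $2\pi\eta\tau$. Now let $c\downarrow c_0$. ∎

**Lemma 4.3.** *Let $e_m$ be holomorphic on $U_{R/2}$ with $|e_m|\le e^{Cm}$, and let $u=\lim\frac1m\log|e_m|$. If $w$ is continuous and $|e_m|\le e^{m(w+o(1))}$ on $Z_m$, then $u\le w$ on $E$.*

*Proof.* We may assume that $e_m$ is scalar and $u\not\equiv-\infty$. Fix $z_0\in E$ and a small disk $D$ about it. Let $P_m$ be the monic polynomial whose zeros $\zeta_i$ are those of $e_m$ in $D$. Its degree is $O(m)$. The harmonic functions $\frac1m\log|e_m/P_m|$ are bounded in $L^1(D)$, so they are uniformly Lipschitz near $z_0$.

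Let $\varrho$ be small, $\delta<\varrho/4$ and $|z-z_0|<\delta$. The polynomial $P^*(t)=\prod(t-|\zeta_i-z|)$ satisfies

$$|P^*(0)|=|P_m(z)|,\qquad |P^*(|x-z|)|\le|P_m(x)|.$$

Let $M$ be the maximum of $|P_m|$ over the nodes within $2\varrho$ of $z$.

Since $E$ is connected, (A2) shows that the distances from $z$ to these nodes are $o(1/m)$-dense in $[\delta,\varrho]$. The set $\{|P^*|>M\}$ consists of $O(m)$ intervals, so it meets $[0,\varrho]$ in measure at most $\delta+o(1)$. The Remez inequality yields

$$|P^*(0)|\le M\exp\big(Cm\sqrt{\delta/\varrho}+o(m)\big).$$

Thus $u(z_0)\le\max_{|x-z_0|\le3\varrho}w(x)+C\varrho+C\sqrt{\delta/\varrho}$. Let $\delta\to0$ and then $\varrho\to0$. ∎

### 4.2. Upper and lower bounds

For polynomial vectors $y_m=[p_m^T,q_m]^T$, we write $u_q$ and $u_e$ for the limits of $\frac1m\log|q_m|$ and $\frac1m\log|p_m-fq_m|$. Note that $u_\ell\le u_e$ for $\ell\in L$.

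**Lemma 4.4.** *Let $\psi$ be regular, with $v$ and $a$ as in Proposition 3.3. Suppose that $\deg y_m\le m$ and $|p_m-fq_m|\le e^{m(\tilde\psi+o(1))}$ on $Z_m$. Then $\frac1m\log|y_m|$ is locally uniformly bounded above, and*

$$u_\ell\le\tilde\psi+v(\ell)\ \text{ on }\Omega\setminus A,\qquad u_q\le a\ \text{ on }U,\qquad u_e\le\tilde\psi\ \text{ on }E .$$

*Proof.* Let $N_m=\max(1,\max_{\Gamma_R}|y_m|)$ and $\beta=-\lim\frac1m\log N_m\in[-\infty,0]$. We first form the limits for $y_m/N_m$. The Bernstein–Walsh inequality gives $u_\ell\le g$, and Lemma 4.3 gives $u_e\le\tilde\psi+\beta$ on $E$.

By Lemma 4.1, the function

$$\Phi=\sup_{\ell\neq0}\big(u_\ell-(1+\eta)v(\ell)\big)-\tilde\psi$$

is subharmonic on $\Omega\setminus A$, and it is bounded above. By (2), an adapted basis of $L$ together with the form $[0,\dots,0,1]$ is adapted to $v$ on $U\setminus(E\cup A)$. There,

$$\Phi=\max(\Phi',\,u_q-a-\eta s),\qquad \Phi'\le u_e-\tilde\psi .$$

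By upper semicontinuity, $\limsup_{t\to0}\max_{\Gamma_t}(u_e-\tilde\psi)\le\beta$. Lemma 4.2 gives $\Phi\le\beta$ and $u_q-a-\eta s\le\beta$.

If $\beta=-\infty$, all the limits are identically $-\infty$. This contradicts $\max_{\Gamma_R}|y_m/N_m|=1$. So $\beta$ is finite. Undo the scaling and let $\eta\to0$. ∎

The lemma implies that the inner product is definite for large $m$. Indeed, arbitrarily large multiples of a vector of norm zero would satisfy its hypothesis.

**Lemma 4.5.** *Let $Q_m\to\psi$ and $z_m\to z_*\in U$. Let $\psi_1$ be a regular potential with $\psi\le\tilde\psi_1$, and let $v,a,s$ belong to $\psi_1$. Then, for either space and every curve $\Gamma_t\subset U\setminus A$,*

$$\lim\tfrac1m\log\kappa_m(z_m)\ \ge\ a(z_*)-D(t),\qquad D(t)=\sup_{\Gamma_t}(\tilde\psi_1-\psi)+\frac{t}{2t_0}\inf_Us .$$

*Proof.* We may assume that $D(t)$ is finite. Write $\kappa=\kappa_m(z_m)$. By the Riesz representation, there are row vectors $c_x$ with $\sum|c_x|^2=\kappa^2$, and row vectors $c'_\zeta$, such that

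$$q(z_m)=\sum_{x\in Z_m}\frac{c_x\,e(x)}{Q_m(x)}+\sum_\zeta c'_\zeta\, e(\zeta) \tag{6}$$

for all $p,q$ of degree at most $m$. The second sum occurs only for $\mathcal R_m^\circ$. It runs over the zeros of $Q_m$ and contains the multipliers of the constraints $e(\zeta)=0$.

Define the row vector

$$\xi(z)=\sum_x\frac{c_xW(x)}{Q_m(x)(z-x)}+\sum_\zeta\frac{c'_\zeta W(\zeta)}{z-\zeta}-\frac{[0,\dots,0,1]}{z-z_m}.$$

Equation (6) says that $\xi=O(z^{-m-2})$ at infinity. Let $\xi^{\rm I}$ consist of the first $k-1$ entries. Then $Q_m\xi^{\rm I}$ vanishes at infinity, and comparing residues gives

$$Q_m(z)\,\xi^{\rm I}(z)=\sum_x\frac{c_x}{z-x}. \tag{7}$$

The row $y_m=(z-z_m)\xi$ is holomorphic off $E$. Since $W(x)\mathbf d(z)=f(z)-f(x)$, the scalar $y_m\mathbf d$ is holomorphic on $U_R$ and equals $-1$ at $z_m$.

Divide $y_m$ by $N_m=\max(\kappa,\max_{\Gamma_{R/2}}|y_m|)$, and put $\beta=\lim\frac1m\log(\kappa/N_m)$. After this scaling, $|y_m|\le e^{-m(g-R/2)}$ outside $\Gamma_{R/2}$, and $|y_m\mathbf d|\le C$ inside. Together with (7) and the sub-mean inequality, this bounds $\frac1m\log|y_m|$ locally uniformly from above off $E$.

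We may therefore form the limits $u_\omega=\lim\frac1m\log|y_m\omega|$ for column vectors $\omega$. Let $u^{\rm I}$ be the limit for the first $k-1$ entries. By (7) and (A2), $u^{\rm I}+\psi\le\beta$ off $E$.

By Lemma 4.1, with rows and columns interchanged,

$$\Phi=\sup_{\omega\neq0}\big(u_\omega-(1-\eta)v^\vee(\omega)\big)+\tilde\psi_1,\qquad 0<\eta<1,$$

is subharmonic on $\Omega\setminus A$. It is bounded above near $A\setminus E$, including infinity.

On $U\setminus(E\cup A)$, take the dual of the adapted basis used in Lemma 4.4. It consists of $\mathbf d$, with weight $-s$, and of vectors whose last entry is zero. By (2) and (5),

$$\Phi=\max(\Phi',\,u_{\mathbf d}+a-\eta s),\qquad \Phi'\le u^{\rm I}+\tilde\psi_1+\frac g{2t_0}\inf_Us .$$

Lemma 4.2 applies with $c_0=\beta+D(t)$. As before, $\beta=-\infty$ would contradict the scaling. Letting $\eta\to0$, we obtain $u_{\mathbf d}+a\le\beta+D(t)$ on $U$.

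Finally, $|y_m\mathbf d|(z_m)=1/N_m$. Hartogs' inequality gives

$$-\lim\tfrac1m\log N_m\le\beta+D(t)-a(z_*),$$

which is the assertion. ∎

**Theorem 4.6.** *Assume (A1) and (A2). For every potential $\psi$ there is a harmonic function $\mathcal T\psi$ on $U$ such that, whenever $Q_m\to\psi$,*

$$\tfrac1m\log\kappa_m\to\mathcal T\psi\qquad\text{locally uniformly in }U .$$

*This holds for both spaces of Definition 2.1. If $\psi$ is regular, then $\mathcal T\psi$ is the function $a$ of Proposition 3.3. For regular $\psi_1,\psi_2$ and $c\in\mathbb R$,*

$$\psi_1\le\psi_2+c\ \text{ on }\partial E\quad\Longrightarrow\quad\mathcal T\psi_1\le\mathcal T\psi_2+c\ \text{ on }U. \tag{8}$$

*Proof.* Complete the Riesz measure of $\psi$ to a probability measure by a mass at infinity. Let $G$ be the Green potential of its restriction to $\Omega$.

If $g(\zeta)=\sigma$, the maximum on $\Gamma_t$ of the Green function with pole $\zeta$ is

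$$\log\frac{\sinh((t+\sigma)/2)}{\sinh(|t-\sigma|/2)},$$

read as $t$ for $\sigma=\infty$. Its average over $t\in(\varrho,2\varrho)$ is bounded uniformly in $\sigma$ and $\varrho\le1$, and tends to zero with $\varrho$. By dominated convergence, there are arbitrarily small $t$, with $\Gamma_t\cap A=\emptyset$, for which $\sup_{\Gamma_t}G$ is arbitrarily small.

Let $\psi$ be regular. If $\|\phi\|=1$, then $|e|\le|Q_m|\le e^{m(\tilde\psi+o(1))}$ on $Z_m$. Lemma 4.4 and Hartogs' inequality give the upper bound $a$ for $\frac1m\log\kappa_m$. The Poisson–Jensen formula gives $\tilde\psi-\psi=G$ on $\Omega$, so Lemma 4.5 with $\psi_1=\psi$ gives the lower bound.

For (8), choose $Q_m\to\psi_1$. Apply Lemma 4.4 for $\psi_2$ to $e^{-mc}$ times the vectors that attain $\kappa_m$.

For general $\psi$, let $\psi_n\downarrow\psi$ be smooth potentials obtained by mollification. By (8), the functions $\mathcal T\psi_n\ge\psi$ decrease to a harmonic function, which we call $\mathcal T\psi$. Lemma 4.4, for each $\psi_n$, gives the upper bound.

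For the lower bound, $\tilde\psi_n$ decreases to $\psi+G$ on $\Omega$, uniformly on each $\Gamma_t$. The numbers $\inf_Us_n$ are at most $\mathcal T\psi_1(x)-\psi(x)$, where $x\in\partial E$ is a point at which $\psi$ is finite. Choosing first $t$ and then $n$ makes $D(t)$ in Lemma 4.5 arbitrarily small. ∎

## 5. Consequences for rational approximation

### 5.1. One least-squares step

The next lemma shows that the residual bound in Lemma 4.4 is attained whenever the denominator bound is.

**Lemma 5.1.** *If $u_q=a$ on $U$ in Lemma 4.4, then $u_e=\psi$ on $\partial E$.*

*Proof.* The subharmonic function $\sup_\ell(u_\ell-v(\ell))-\tilde\psi$ is nonpositive on $\Omega\setminus A$ and vanishes near $E$. Hence it vanishes identically.

On a chart with weights $h_i$, each function $u_{\ell_i}-\tilde\psi-h_i$ is either identically zero or everywhere negative. Call $i$ *tight* in the first case. Expanding a form in the adapted basis shows that

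$$H(z):=\{v_z(\ell):\ell\ne0,\ u_\ell(z)-\tilde\psi(z)=v_z(\ell)\}=\{h_i(z):i\text{ tight}\}.$$

This set is nonempty and independent of the chart. Near $E$ it contains $s(z)$.

Suppose that $u_e<\psi$ at a point of $\partial E$. By upper semicontinuity and (2), $H=\{s\}$ on a nonempty open set. The union of the charts is connected, since its complement in $\Omega\setminus A$ has zero length. By the identity theorem for harmonic functions, $H=\{h\}$ on this whole union. Here $h$ is harmonic, and $h=s$ near $E$.

The gradient of $h$ is bounded by the local Lipschitz constant of $v$. So $h$ extends as a locally Lipschitz function across the exceptional set, and it is harmonic there by Lemma 3.2. Being bounded near $A\setminus E$, it extends harmonically to $\Omega$. Its flux through $\Gamma_t$ is therefore zero. But the flux of $s$ is $-2\pi$, a contradiction. ∎

A linearized approximant may have spurious poles near $E$. To remove them, fix $\delta>0$. Let $q^\sharp$ be $q$ divided by the monic polynomial formed from its zeros in $U_\delta$. The *refitted approximant* $\hat r=\hat p/q^\sharp$ minimizes $\sum_{Z_m}|f-\hat p/q^\sharp|^2$ over $\deg\hat p\le m$. As in the lightning method, this is a linear problem with fixed poles.

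**Theorem 5.2.** *Assume (A1) and (A2), and let $Q_m\to\psi$. Let $\phi_m$ solve Problem 2.3, in either space and for arbitrary measures $\nu_m$. Rescale it to $\|\phi_m\|=1$, and put $r_m=p_m/q_m$.*

*(a) We have $\frac1m\log|q_m|\to\mathcal T\psi$ in $L^1_{\rm loc}(U)$. In particular, $q_m$ has $o(m)$ zeros in each compact subset of $U$.*

*Now let $\psi$ be regular, and put $s=\mathcal T\psi-\tilde\psi>0$.*

*(b) For every $\varepsilon>0$ and all large $m$, we have $|f-r_m|\le e^{-m(s-\varepsilon)}$ on $E$ outside disks of total radius $\varepsilon$.*

*(c) This rate is exact on $\partial E$: every subsequential $L^1_{\rm loc}(U)$ limit of $\frac1m\log|f-r_m|$ is a subharmonic function equal to $-s$ on $\partial E$.*

*(d) For $0<\delta<t_0/3$,*

$$\limsup\tfrac1m\log\|f-\hat r_m\|_E\le-(1-3\delta/t_0)\min_Es .$$

*Proof.* Write $a=\mathcal T\psi$. The rescaled solution maximizes $\int|q|^2d\nu_m$ on the unit sphere. Summing over an orthonormal basis gives

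$$\int\kappa_m^2\,d\nu_m\le k(m+1)\int|q_m|^2d\nu_m .$$

Hence $|q_m|^2\ge\kappa_m^2/(k(m+1))$ at some point of $E$. By Theorem 4.6 and Hartogs' inequality, $u_q\le a$ on $U$, with equality at a point of $E$. Since $a$ is harmonic, $u_q=a$. Taking Laplacians gives the statement about zeros, and (a) follows.

The limit in (c) is $u_e-a$, so (c) follows from Lemma 5.1.

Fix $t<t_0$ and split off from $q_m$ the monic factor formed from its zeros in $U_t$. This factor has degree $o(m)$. For the remaining factor, the convergence in (a) is locally uniform in $U_t$. By Cartan's lemma, a monic polynomial of degree $n$ has modulus at least $(\varepsilon/2e)^n$ outside disks of total radius $\varepsilon$. Hence

$$|q_m|\ge e^{m(a-o(1))} \tag{9}$$

on compact subsets of $U_t$ outside such disks. Lemma 4.4 bounds the residual on $E$ by $e^{m(\tilde\psi+o(1))}$, which proves (b).

For (d), put $s_0=\min_Es$. The minimum principle gives $s\ge s_0(1-g/t_0)$ on $U$. If the disks in (9) are small enough, some curve $\Gamma_t$ with $\delta<t<2\delta$ avoids them. On this curve, (2), (9) and Lemma 4.4 give

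$$|f-r_m|\le B_m:=\exp\big(-ms_0(1-3\delta/t_0)+o(m)\big).$$

Subtract from $r_m$ its principal parts inside the curve. The result has the form $p/q_m^\sharp$ with $\deg p\le m$. By Cauchy's formula, its error on $E$ is $O(B_m)$.

By (A2), the error of $\hat r_m$ on $Z_m$ is therefore at most $B_me^{o(m)}$. Apply Lemma 4.4 to $[\hat p_m^T,q_m^\sharp]^T/B_m$ and the regular potential $u_q$. Since $\frac1m\log|q_m^\sharp|\to a$ uniformly on $E$, the same error bound holds on $E$. ∎

### 5.2. The Sanathanan–Koerner iteration

Let $q^{(0)}$ be a polynomial of degree at most $m$. For $j\ge1$, let $r^{(j)}=p^{(j)}/q^{(j)}$ solve Problem 2.3 in $\mathcal R_m(q^{(j-1)})$. The normalizing measure may change from step to step. The iteration is defined as long as no denominator vanishes at a node.

We compare the iterates with

$$\rho_m=\inf\{\|f-p/q\|_E:\ \deg p,\ \deg q\le m,\ \ q\text{ has no zero on }E\}.$$

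Let $\mathcal P$ be the set of potentials that are harmonic on $U$. They are regular and satisfy $\tilde\psi=\psi$ on $E$. By Theorem 5.2(a), each $\mathcal T\psi$ is the restriction to $U$ of an element $u_q$ of $\mathcal P$. By (8), the image of that element depends only on its values on $E$. Hence $\mathcal T$ can be iterated.

**Lemma 5.3.** *There are $C_0$ and $\theta\in(0,1)$, depending only on $E$ and $R$, and a number $s_*>0$, such that for all $\psi\in\mathcal P$ and $i\ge0$,*

$$|\mathcal T^{i+1}\psi-\mathcal T^i\psi-s_*|\le C_0\theta^i\quad\text{on }E. \tag{10}$$

*There is $\psi_*\in\mathcal P$ with $\mathcal T\psi_*=\psi_*+s_*$ on $E$. Moreover, $\frac1m\log\rho_m\to-s_*$.*

*Proof.* The function $s_i=\mathcal T^{i+1}\psi-\mathcal T^i\psi$ is harmonic on $U$ and positive on $E$. By (8),

$$\min_Es_i\le s_{i+1}\le\max_Es_i\quad\text{on all of }U .$$

Harnack's inequality gives $\theta=\theta(E,U)<1$ such that $\operatorname{osc}_Eh\le\theta\operatorname{osc}_Uh$ for every harmonic $h$ on $U$. The intervals $[\min_Es_i,\max_Es_i]$ are therefore nested, and their lengths decrease at least by the factor $\theta$.

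Up to a constant, an element of $\mathcal P$ is the logarithmic potential of a measure of mass at most one outside $U$. Its oscillation on $E$ is thus at most

$$\log\big(1+\operatorname{diam}E/\operatorname{dist}(E,\partial U)\big).$$

This proves (10). The limit $s_*$ does not depend on $\psi$, because (8) keeps the difference of two orbits bounded.

By (10), $\mathcal T^i\psi-is_*$ converges uniformly on $E$. By compactness, its limit is the restriction of some $\psi_*\in\mathcal P$. Then (8) gives $\mathcal T\psi_*=\psi_*+s_*$ on $E$.

Theorem 5.2(d) for $\psi_*$, with $\delta\to0$, shows that $\limsup\frac1m\log\rho_m\le-s_*$.

Conversely, let $p_m/q_m$ have error $\varepsilon_m$ on $E$. Scale the pair so that $\max_E|q_m|e^{-m\psi_*}=1/\varepsilon_m$. Its residual is at most $e^{m\psi_*}$ on $E$. Lemma 4.4 gives $|q_m|\le e^{m(\psi_*+s_*+o(1))}$ there. Thus $\varepsilon_m\ge e^{-m(s_*+o(1))}$. ∎

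For scalar $f$, the existence of $\lim\rho_m^{1/m}$ is part of the theorem of Stahl, Gonchar and Rakhmanov [11–13]. Our main result is that the iteration finds this rate.

**Theorem 5.4.** *Assume (A1) and (A2). There are $C$ and $\theta<1$, depending only on $E$ and $R$, with the following property. Let $\varepsilon>0$ and $0<\delta<t_0/3$. Then there is $m_0$ such that, for all $m\ge m_0$, every $q^{(0)}$, all normalizing measures on $E$, and every $j\ge2$ for which $r^{(j)}$ is defined,*

$$|f-r^{(j)}|\le\rho_m\,e^{m(C\theta^j+\varepsilon)}$$

*on $E$ outside disks of total radius $\varepsilon$. The refitted approximant satisfies*

$$\|f-\hat r^{(j)}\|_E\le\rho_m^{\,1-3\delta/t_0}\,e^{m(C\theta^j+\varepsilon)} .$$

*Proof.* Take $C=C_0\theta^{-2}$. Suppose that one of the bounds fails for infinitely many $m$, at steps $j_m$. Pass to an ultrafilter on these degrees.

Assume first that $j_m=j$ is constant along the ultrafilter. After scaling, $q^{(0)}\to\psi$ for some potential $\psi$. By Theorem 5.2(a), the scaled polynomials $q^{(1)}$ tend to some $\psi_1\in\mathcal P$. By induction, the scaled polynomials $q^{(j-1)}$ tend to an element of $\mathcal P$ that equals $\mathcal T^{j-2}\psi_1$ on $U$.

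By (10), the exponent $s$ of step $j$ is at least $s_*-C\theta^j$ on $E$. Parts (b) and (d) of Theorem 5.2, together with $\rho_m=e^{-m(s_*+o(1))}$, give both bounds. This is a contradiction.

If $j_m\to\infty$, choose $J\ge2$ with $C\theta^J<\varepsilon/2$. Apply the same argument to the last $J$ steps, with $q^{(j_m-J)}$ as the starting polynomial. ∎

Thus $O(\log(1/\varepsilon))$ steps bring the exponent within $\varepsilon$ of the best one. For large $m$, this number of steps depends neither on the degree, nor on the number of components, nor on $f$ beyond the value of $R$. The threshold $m_0$ may depend on $f$ and on the nodes.

### 5.3. Levy's method and AAA

We can also decide when a single step is enough. Put $\tau_*=\Delta\tilde\psi_*/2\pi$.

**Proposition 5.5.** *Assume (A1) and (A2), and let $\psi$ be regular. The exponent in Theorem 5.2 satisfies $\min_Es\le s_*$, with equality if and only if $\tau=\tau_*$.*

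*Proof.* Add a constant to $\psi$ so that $\max_{\partial E}(\psi-\psi_*)=0$, and let $x$ attain this maximum. By (8), $\mathcal T\psi\le\mathcal T\psi_*$ on $U$. Hence $s(x)\le s_*$.

If $\min_Es=s_*$, the two harmonic functions agree at $x$, and therefore on $U$. The least-squares solutions for $\psi$ then satisfy the hypotheses of Lemma 5.1 for both $\psi$ and $\psi_*$. Thus $\psi=u_e=\psi_*$ on $\partial E$, and $\tau=\tau_*$.

Conversely, $\tau=\tau_*$ means that $\tilde\psi-\tilde\psi_*$ is constant. Then $s=s_*$ on $E$. ∎

For Levy's method, $\psi=0$ and $\tilde\psi=g$. In the sense of Theorem 5.2(b), it always converges geometrically. Its rate is the best one exactly when $\tau_*$ is the equilibrium measure of $E$.

For the AAA step, suppose that the support points lie on $\partial E$ and have a limit distribution with continuous potential. Then $\tau$ is this distribution. The approximants converge geometrically in the same sense, and $\tau_*$ is the only such distribution that gives the best rate.

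## 6. Conclusion and future work

For multivalued functions with finitely many singularities and sufficiently dense nodes, the Christoffel function of the denominators has a growth exponent that is harmonic near $E$. This gives the exact rate of one linearized step for regular potentials. It also shows that the Sanathanan–Koerner iteration, normalized on $E$, approaches the best rate geometrically from any start.

Our estimates leave a factor $e^{o(m)}$, and it would be useful to know when this factor is polynomial. The normalization at infinity used in classical vector fitting is not covered. Neither are singularities of the given branch on $E$, as for $\sqrt z$ on $[0,1]$. Finally, Proposition 5.5 identifies the optimal distribution of support points, but we have not shown that the greedy selection in AAA produces it.
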